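\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\gI}{\gamma_{I}}
\newcommand{\gO}{\gamma_{\mathcal{O}}}
\newcommand{\RO}{R^{\mathcal{O}}_{\max}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Planning-Loss Bound\\ for Temporally Abstract Partial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans over long time scales can save data by modelling an option only in the states where it is affordable. Khetarpal, Ahmed, Comanici and Precup (2021) bound the loss of planning with such a model when it is estimated from samples. Their argument splits the loss into four terms and follows the propagation of error through each. We give a proof of about one page that compares the estimated model directly with the true one. True value functions, shifted by a constant and clipped, serve as upper and lower barriers for the estimated values. The tools are Hoeffding's inequality and the monotonicity of the Bellman operator. We obtain the full bound, with smaller constants, under two hypotheses that the original proof also uses, and we show that the bound is false if either is dropped. The proof also closes a gap caused by the randomness of option durations.
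\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of the things an agent could attempt in a given situation are not worth predicting. Affordances \citep{gibson1977} express this observation, and \citet{khetarpal2020} turn it into a definition for reinforcement learning: an action is affordable where its outcome is close to an intended one. \citet{khetarpal2021} extend the definition to options \citep{sutton1999}. Their main result, Theorem~2, bounds the loss of a policy computed in an estimated model of the affordable options. One part of the bound measures the inaccuracy of the intents, and the other measures sampling error.

Their proof follows the usual route. It passes from the true model to the model induced by the intents, from there to the estimated model, and back. This takes a value-loss theorem and five lemmas, which between them contain four perturbation estimates in the style of the simulation lemma \citep{kearns2002}. The route also meets an obstacle that is absent for primitive actions. Option durations are sampled, so the estimated model contracts at a random rate. The proof of their Lemma~3 identifies this rate with the rate of the intents, although it can be larger.

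In this paper we reverse the order of the argument. We first add the error that we hope to prove to the true value function, and only then apply concentration. The shifted function satisfies a Bellman inequality with a margin, and the margin absorbs the sampling error. The same inequality therefore holds in the estimated model, where monotonicity finishes the proof. The contraction rate of that model never has to be estimated.

\textbf{Key Contributions.} We make explicit the sampling model and the hypotheses behind the original theorem (Sec.~\ref{sec:models}). We derive both the value-loss and the planning-loss bound from one comparison principle and one shift inequality (Sec.~\ref{sec:analysis}). The complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:assumptions}, on which they do not depend, shows that the hypotheses cannot be removed.

\section{Background}
\label{sec:background}

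\textbf{Options.} Fix a finite Markov decision process (MDP) with states $\cS$, rewards in $[0,R_{\max}]$ and discount $\gamma\in[0,1)$, together with a finite set of options $\mathcal{O}$. Running an option $o$ that is available at $s$ produces a finite trajectory $\tau$ with law $P(\cdot|s,o)$. The trajectory has length $|\tau|\ge1$, last state $s_\tau$ and discounted return $G(\tau)\in[0,\|G\|_\infty]$. These laws define a semi-Markov decision process (SMDP) $\cM$. A policy $\pi$ chooses one available option at each state.

\textbf{Bellman Operators.} A \emph{model} is any family $Q(\cdot|s,o)$ of laws on trajectories. For $f:\cS\to\mathbb{R}$, define the backup of $f$ along $\tau$ and the Bellman operator by
\[
f[\tau]=G(\tau)+\gamma^{|\tau|}f(s_\tau),
\qquad
T^Q_\pi f(s)=\mathbb{E}_{\tau\sim Q(\cdot|s,\pi(s))}\,f[\tau].
\]
Inequalities between functions are pointwise. The operator $T^Q_\pi$ is monotone and is a $\gamma$-contraction in the maximum norm. Its fixed point, which is nonnegative, is the value of $\pi$ in the model. Each model has a policy that maximizes the value at all states simultaneously \citep{denardo1967,puterman1994}.

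For the true model $P$, we write $V^\pi$ for the value, $\pi^*$ for an optimal policy and $V^*=V^{\pi^*}$. Put
\[
\RO=\max_{s,o}\mathbb{E}_{P(\cdot|s,o)}\,G(\tau),\qquad
\gO=\max_{s,o}\mathbb{E}_{P(\cdot|s,o)}\,\gamma^{|\tau|},\qquad
B=\frac{\RO}{1-\gO}.
\]
The Bellman equation gives $\|V^\pi\|_\infty\le\RO+\gO\|V^\pi\|_\infty$, so $0\le V^\pi\le B$.

\textbf{Hoeffding's Inequality.} Suppose that $n$ independent random variables take values in an interval of length $b$. Their average exceeds its mean by more than $b\eps$ with probability at most $\exp(-2n\eps^2)$. The same holds for deviations below the mean \citep{hoeffding1963}.

\section{Affordances and Partial Option Models}
\label{sec:models}

We use the framework of \citet{khetarpal2021}, with lighter notation.

\subsection{Intents}

\begin{definition}[Intent Model]
A set of temporally extended intents is a model $P_I$ whose total variation distance from $P$ is at most $\zeta_P$ at every state-option pair. We set $\zeta_R=\zeta_P\|G\|_\infty$ and $\gI=\max_{s,o}\mathbb{E}_{P_I(\cdot|s,o)}\,\gamma^{|\tau|}$. The induced SMDP is $\cM_I$, with values $V_I^\pi$ and an optimal policy $\pi_I^*$.
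\end{definition}

Let $\xi=\max_{s,o}\frac12\|P(\cdot|s,o)-P_I(\cdot|s,o)\|_1$. Then $\xi\le\zeta_P$, whether or not one includes the factor $\frac12$ in total variation. The means under $P$ and $P_I$ of a function with values in $[0,b]$ differ by at most $\xi b$. Since $0\le V^\pi[\tau]\le\|G\|_\infty+\gamma B$, the intents change the expected backup of any $V^\pi$ by at most
\begin{equation}
\label{eq:eta}
\eta:=\xi\,(\|G\|_\infty+\gamma B)\le\zeta_R+\gamma\zeta_PB.
\end{equation}

\subsection{Estimated Partial Models}

The affordances form a set $\AF$ of state-option pairs at which the intents meet a prescribed tolerance, with at least one option at each state. A policy is \emph{affordable} if it uses only these pairs.

\begin{definition}[Estimated Partial Model]
For each $(s,o)\in\AF$, draw $n$ trajectories from $Q(\cdot|s,o)$, all independently. The SMDP $\hat\cM$ is given by their empirical laws. Its operators and values are $\hat T_\pi$ and $\hat V^\pi$, for affordable $\pi$, and $\hat\pi$ is any of its optimal policies.
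\end{definition}

\citet{khetarpal2021} describe the samples as coming from the environment, but compute their mean under the intents. We cover both readings: from now on the sampling law $Q$ is either $P$ or $P_I$. Their policy class $\Pi$ consists of $\pi^*$ and the policies that are optimal in some SMDP on $\AF$. We use only that $\Pi$ is finite, does not depend on the data, and contains $\hat\pi$.

Two further hypotheses are used in their proof without being repeated in the statement of their theorem.

\begin{assumption}[Affordable Optimum]
\label{ass:opt}
An optimal policy of $\cM$, or one of $\cM_I$, is affordable.
\end{assumption}

\begin{assumption}[Bounded Values]
\label{ass:bounded}
The values of $\hat\cM$ are almost surely at most $B$.
\end{assumption}

Their Lemma~2 evaluates both $\pi^*$ and $\pi_I^*$ in $\hat\cM$, which requires Assumption~\ref{ass:opt}. Their Lemmas~3 and~4 assume that the values of $\hat\cM$ are bounded by a constant $\Vm$, which is then set to $B$. This is Assumption~\ref{ass:bounded}. It holds automatically when, for example, the primitive actions are among the options, since then $B\ge\max_{s,a}r(s,a)/(1-\gamma)$. The theorem is false if either assumption is omitted (Appendix~\ref{app:counter}).

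\section{Theoretical Analysis}
\label{sec:analysis}

The value loss (Sec.~\ref{sec:value}) and the planning loss (Sec.~\ref{sec:planning}) are both controlled by two short lemmas, proved in Appendix~\ref{app:lemmas}. The first is the classical comparison principle of dynamic programming, in a form suited to clipped functions.

\begin{lemma}[Comparison]
\label{lem:compare}
Let $T$ be the Bellman operator of a policy in any model. If $f\le Tf$ and $Tg\le g$ at every state where $f>g$, then $f\le g$ everywhere.
\end{lemma}

The second says that shifting a true value function creates a margin in its Bellman equation.

\begin{lemma}[Shift]
\label{lem:shift}
Let $m\ge0$ and $c=(\eta+m)/(1-\gI)$. Suppose that $Q=P_I$, or that $Q=P$ and $c\le B$. Then, for every policy $\pi$,
\[
T^Q_\pi(V^\pi-c)\ge(V^\pi-c)+m,
\qquad
T^Q_\pi(V^\pi+c)\le(V^\pi+c)-m.
\]
\end{lemma}

\subsection{Value Loss Bound}
\label{sec:value}

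An agent that plans with the intents themselves has no sampling error, so the margin can be zero.

\begin{theorem}[Value-Loss Bound]
\label{thm:value}
$\displaystyle \big\|V^*-V^{\pi_I^*}\big\|_\infty\le\frac{2\eta}{1-\gI}$.
\end{theorem}

See Appendix~\ref{app:value} for the proof. Lemma~1 of \citet{khetarpal2021} takes $\zeta_P$ to bound the $\ell_1$ distance. With that normalization $2\eta\le\zeta_R+\gamma\zeta_PB$, so Theorem~\ref{thm:value} implies their Theorem~1.

\subsection{Planning Loss Bound}
\label{sec:planning}

For the estimated model we choose the margin to equal Hoeffding's deviation. We state the result for an arbitrary affordable competitor and an arbitrary bound $\Vm$. In this form it needs neither assumption, since $\Vm=R_{\max}/(1-\gamma)$ is always valid.

\begin{theorem}[Planning-Loss Bound]
\label{thm:planning}
Fix an affordable policy $\mu$ and $\delta\in(0,1)$. Let $\Vm$ bound the values of $\hat\cM$ almost surely. With probability at least $1-\delta$,
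\[
V^\mu-V^{\hat\pi}\le\frac{2(\eta+\Vm\,\eps)}{1-\gI},
\qquad\text{where}\quad
\eps=\sqrt{\frac1{2n}\log\frac{2|\cS||\Pi|}{\delta}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:planning}, uses Lemmas~\ref{lem:compare} and~\ref{lem:shift} to establish the single chain
\[
V^\mu-c\;\le\;\hat V^\mu\;\le\;\hat V^{\hat\pi}\;\le\;V^{\hat\pi}+c.
\]
Before applying Hoeffding's inequality we clip the shifted functions, so that the shift does not enlarge the range of their backups. This is what preserves the constant $2$ in front of the sampling error.

\begin{corollary}[Theorem 2 of \citealp{khetarpal2021}]
\label{cor:original}
Under Assumptions~\ref{ass:opt} and~\ref{ass:bounded}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
\big\|V^*-V^{\hat\pi}\big\|_\infty\le
\frac{5\zeta_R}{1-\gI}
+\frac{2\RO}{(1-\gI)(1-\gO)}
\left(2\sum_{t=1}^\infty\gamma^t|\cS|\,\zeta_P
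+\sqrt{\frac1{2n}\log\frac{2|\AF||\Pi|}{\delta}}\right).
\end{equation}
\end{corollary}

The proof gives the smaller constants in Table~\ref{tab:constants}. In particular, the approximation error has no factor $|\cS|$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & \textbf{Factor of $\zeta_R$} & \textbf{Factor of $\zeta_P$} & \textbf{Inside the logarithm}\\ \hline
\citet{khetarpal2021} & $5$ & $2\gamma|\cS|/(1-\gamma)$ & $2|\AF||\Pi|/\delta$\\
This paper, $\pi_I^*$ affordable & $4$ & $2\gamma$ & $2|\cS||\Pi|/\delta$\\
This paper, $\pi^*$ affordable & $2$ & $\gamma$ & $2|\cS||\Pi|/\delta$
\end{tabular}
\caption{\textbf{Constants in the planning-loss bound.} Each row has the form of Eq.~\eqref{eq:original}. Our rows hold for both sampling laws and both normalizations of total variation.}
\label{tab:constants}
\end{table}

\section{Related Work}
\label{sec:related}

The planning-loss bounds of \citet{khetarpal2020,khetarpal2021} descend from \citet{jiang2015}, who combine Hoeffding's inequality with a union bound over a policy class. We keep that step. What we replace is the propagation of error by the simulation lemma \citep{kearns2002}, whose sharp form, including a version for options, is due to \citet{lobel2024}. For primitive actions, that propagation is short. For options, applied to the sampling error of a fixed value function, it puts the largest \emph{empirical} mean of $\gamma^{|\tau|}$ in place of $\gI$. A further argument is then needed to reach Eq.~\eqref{eq:original}. Later work on affordances studies partial world models built with language models \citep{khetarpal2026}.

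Our ingredients are old. Monotonicity is the basis of the treatment of dynamic programming by \citet{denardo1967}, and bounds obtained by adding constants go back to \citet{macqueen1966} and \citet{porteus1971}. \citet{sidford2018} certify policies computed from samples by maintaining a Bellman inequality. Clipping value functions is common in optimistic algorithms \citep{azar2017}. Our contribution is to use shifted and clipped true values as the test functions in the analysis of the unmodified planner.

For MDPs, variance bounds and leave-one-out constructions give better rates and remove the policy class \citep{agarwal2020}; \citet{zurek2026} refine these constructions. \citet{kalyanakrishnan2025} analyze certainty equivalence through trajectory trees. These works aim at optimal sample complexity and need more machinery than the bound considered here.

\section{Conclusions and Limitations}
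\label{sec:conclusion}

The planning-loss bound for temporally abstract partial models follows from one shift, one union bound and a comparison principle. The error of the intents and the error of sampling are paid for by the same shift, and random option durations need no separate treatment.

\textbf{Limitations \& Future Work.} Like the original result, ours assumes independent samples at every affordable pair and depends on $\log|\Pi|$. We do not claim that its rate is optimal. In the variant where option rewards are known rather than estimated, Assumption~\ref{ass:bounded} can be dropped at the price of a factor that tends to $1$ as $n$ grows (Appendix~\ref{app:known}). We have not determined whether that factor is needed.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $f-g$ had a positive maximum $d$, attained at $s$, then $d\le Tf(s)-Tg(s)\le\gamma d$. This is impossible.
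\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Since $\eta+\gI c=c-m$, it suffices to show that
\[
\big|T^Q_\pi(V^\pi\pm c)-V^\pi\big|\le\eta+\gI c.
\]
Recall that $V^\pi=T^P_\pi V^\pi$. For $Q=P_I$, the change of model contributes at most $\eta$ by Eq.~\eqref{eq:eta}, and the shift contributes at most $\gI c$. For $Q=P$, the left side is at most $\gO c$. As $\gamma^{|\tau|}\in[0,\gamma]$, we have $\gO\le\gI+\gamma\xi$, and $c\le B$ gives $\gamma\xi c\le\eta$.
\end{proof}

\subsection{Value Loss Analysis}
\label{app:value}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Take $m=0$ and $Q=P_I$ in Lemma~\ref{lem:shift}. Lemma~\ref{lem:compare} then gives $V^\pi-c\le V_I^\pi\le V^\pi+c$ for every $\pi$. Hence $V^*-c\le V_I^{\pi^*}\le V_I^{\pi_I^*}\le V^{\pi_I^*}+c$.
\end{proof}

\subsection{Planning Loss Analysis}
\label{app:planning}

\begin{proof}[Proof of Theorem~\ref{thm:planning}]
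Put $m=\Vm\eps$ and $c=(\eta+m)/(1-\gI)$. We must show that $V^\mu-V^{\hat\pi}\le2c$. True values lie in $[0,B]$, so we may assume $c\le B$, and Lemma~\ref{lem:shift} applies. All policies below are affordable.

\medskip\noindent\emph{Step 1: the level at which to clip.}
Let $\mathcal{T}_s$ be the set of trajectories that have positive probability under $Q(\cdot|s,o)$ for some affordable $o$. Let $W\ge0$ be the best-case return, that is, the fixed point of the $\gamma$-contraction
\[
W(s)=\sup_{\tau\in\mathcal{T}_s}W[\tau].
\]
Then $\hat T_\pi W\le W$ and $T^Q_\pi W\le W$. Lemma~\ref{lem:compare} gives $\hat V^\pi\le W$ and, together with Lemma~\ref{lem:shift}, $V^\mu-c\le W$.

We also have $W\le\Vm$. Indeed, given $a>0$, choose for each $s$ a trajectory $\tau_s\in\mathcal{T}_s$ with $W[\tau_s]\ge W(s)-(1-\gamma)a$, and an option $\pi(s)$ that can produce it. With positive probability, for every $s$ all samples at $(s,\pi(s))$ equal $\tau_s$. For such data $\hat T_\pi(W-a)\ge W-a$, so $W-a\le\hat V^\pi\le\Vm$ by Lemma~\ref{lem:compare}.

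\medskip\noindent\emph{Step 2: concentration.}
Define the barriers
\[
L=\max(V^\mu-c,\,0),\qquad U_\pi=\min(V^\pi+c,\,W)\quad(\pi\in\Pi).
\]
They do not depend on the data. They lie between $0$ and $W$, so their backups along any $\tau\in\mathcal{T}_s$ lie in $[0,\Vm]$. Apply Hoeffding's inequality, on one side, to each barrier at each state. Except with probability $|\cS|(1+|\Pi|)\exp(-2n\eps^2)\le\delta$, we obtain, for all $\pi\in\Pi$,
\begin{equation}
\label{eq:barriers}
\hat T_\mu L\ge T^Q_\mu L-m\ge V^\mu-c,
\qquad
\hat T_\pi U_\pi\le T^Q_\pi U_\pi+m\le V^\pi+c.
\end{equation}
The second inequality in each chain follows from monotonicity and Lemma~\ref{lem:shift}.

\medskip\noindent\emph{Step 3: comparison.}
At a state where $L>\hat V^\mu$, we have $L>0$, so $L=V^\mu-c\le\hat T_\mu L$ by Eq.~\eqref{eq:barriers}. At a state where $\hat V^\pi>U_\pi$, we have $U_\pi<W$, so $U_\pi=V^\pi+c\ge\hat T_\pi U_\pi$. Lemma~\ref{lem:compare} therefore gives $L\le\hat V^\mu$ and $\hat V^\pi\le U_\pi$. Since $\hat\pi\in\Pi$ is optimal in $\hat\cM$,
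\[
V^\mu-c\le L\le\hat V^\mu\le\hat V^{\hat\pi}\le U_{\hat\pi}\le V^{\hat\pi}+c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Apply Theorem~\ref{thm:planning} with $\Vm=B$. If $\pi^*$ is affordable, take $\mu=\pi^*$. Otherwise take $\mu=\pi_I^*$ and add the bound of Theorem~\ref{thm:value}. In both cases, by Eq.~\eqref{eq:eta},
\[
0\le V^*-V^{\hat\pi}\le\frac{4\eta+2B\eps}{1-\gI}
\le\frac{4\zeta_R}{1-\gI}+\frac{2B}{1-\gI}\,(2\gamma\zeta_P+\eps),
\]
and in the first case $4\eta$ can be replaced by $2\eta$. Eq.~\eqref{eq:original} follows because $\gamma\le\sum_{t\ge1}\gamma^t|\cS|$ and $|\cS|\le|\AF|$.
\end{proof}

\section{Details of the Assumptions}
\label{app:assumptions}

\subsection{Neither Assumption Can Be Dropped}
\label{app:counter}

Take one state and three actions, with rewards $0$, $\frac12$ and $K\ge2$. There are two one-step options. Option $o_1$ earns $\frac12$. Option $o_2$ takes the action with reward $K$ with probability $1/K$, and otherwise earns $0$. Let the intents be exact. Then $\RO=1$, $\gI=\gO=\gamma$ and $|\Pi|\le2$. For $\delta=\frac14$, the right side of Eq.~\eqref{eq:original} tends to $0$ as $n\to\infty$, uniformly in $K$. Choosing $o_1$ loses $1/(2(1-\gamma))$.

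\textbf{Without Assumption~\ref{ass:opt}.} Let $K=2$ and make only $o_1$ affordable. Assumption~\ref{ass:bounded} holds, but the planner must choose $o_1$, so the bound fails for large $n$. If $\AF$ is required to contain every pair that meets the tolerance, use tolerance $0$ and perturb the intent of $o_2$ by a sufficiently small amount.

\textbf{Without Assumption~\ref{ass:bounded}.} Let $K=2n$ and make both options affordable, so that Assumption~\ref{ass:opt} holds. With probability $(1-1/K)^n\ge\frac12$, every sample of $o_2$ earns $0$ and the planner chooses $o_1$. The bound again fails for large $n$. On this event the estimated values are below $B$, so it would not suffice to impose Assumption~\ref{ass:bounded} only on the observed data.

\subsection{Known Rewards}
\label{app:known}

Suppose that $\hat\cM$ uses the true expected option reward $r(s,o)$ and estimates only durations and last states, as in the sample complexity appendix of \citet{khetarpal2021}. Replace $G(\tau)$ by $r(s,o)$ in every backup. Lemmas~\ref{lem:compare} and~\ref{lem:shift} hold with the same proofs. At a given pair, the backups of a function with values in $[0,b]$ now lie in an interval of length $b$.

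Step~1 is then unnecessary. With $W\equiv B$, Steps~2 and~3 show that, outside an event of probability $\delta$, the bound of Theorem~\ref{thm:planning} holds with $\Vm=B$ whenever the observed model has values at most $B$.

One can also dispense with any condition on the estimated values. Write $h=1-\gI$, suppose that $\eps<h$, and set $c_\pm=(\eta+B\eps)/(h\mp\eps)$. These are the shifts of Lemma~\ref{lem:shift} for the margins $m_\pm=(B\pm c_\pm)\eps$, and we may again assume $c_+\le B$. Use the barriers $L=\max(V^\mu-c_-,0)$ and $U_\pi=V^\pi+c_+$, whose values lie in $[0,B-c_-]$ and $[0,B+c_+]$. Steps~2 and~3 give, with probability at least $1-\delta$,
\[
V^\mu-V^{\hat\pi}\le c_-+c_+=\frac{2(\eta+B\eps)}{h}\cdot\frac{1}{1-\eps^2/h^2}.
\]

\end{document}
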